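# A Sharp Dimension Threshold for Conservative Estimation of Optimal Rejection Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative estimation of optimal rejection regions is studied for $m$ independent tests in a Gaussian linear model with unknown, test-specific variances and nuisance coefficients. The distribution of the effects is arbitrary, and false discoveries are bounded by a conditional version of Storey's estimate. Signorovitch (2007) proved consistency for one fixed model and one fixed class of regions. We give a finite-sample theorem in which the estimated region competes with all Borel sets, and we determine how fast the dimension may grow. Suppose each test has $q$ numerator and $\nu$ residual degrees of freedom, there are at most $m$ observations per test, the number of nuisance coefficients is fixed, and the nuisance parameters satisfy a mild tail condition. For a fixed null frequency in $(0,1)$ and a fixed penalty $\lambda>1$ on false discoveries, the optimal value can be approached uniformly over all models if and only if $q+q^2/\nu=o(\log^2m)$. For every growth rate we find the minimax regret up to $o(1)$. It is an explicit weighted error of the ordinary F-test at one critical noncentrality. A single estimator attains it and carries simultaneous finite-sample bounds on its false discovery rate. The estimator is not computationally efficient.

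## 1 Introduction

When thousands of genes are tested for differential expression, the data from all genes can be used to choose the rejection region applied to each one. Signorovitch (2007) developed this idea for composite null hypotheses. He bounded the false content of a region by conditioning on a null-sufficient statistic, and maximized the rejection probability minus a multiple of this bound. The empirical maximizers are called *conservatively-estimated optimal* (CEO) regions. His main result, Theorem 3, shows that they are consistent and that their estimated false discovery rate (FDR) is asymptotically conservative.

That theorem fixes the dimension, the data-generating distribution and a Vapnik–Chervonenkis (VC) class of regions. It assumes unique maximizers and gives no rate. Its target is the best member of the class, which may be far from the best region. The paper closes by observing that only a limited number of dimensions can be handled in practice. We ask how many can be handled in principle.

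An informal example suggests the answer. Suppose each non-null gene follows one of $J$ randomly oriented profiles in $q$ dimensions, all with noncentrality $a$, and that $q$ and the residual degrees of freedom are large. Someone who knows the profiles can separate null from non-null genes once $a$ exceeds about $2\log J$. If $J$ is much larger than the number of genes $m$, most profiles occur only once, so nothing better than the F-test can be learned. The F-test needs $a$ to be of order $\sqrt q$. Trouble should therefore begin when $q$ is of order $\log^2m$.

We show that examples of this kind are least favorable among all distributions of the effects. Effects below a critical noncentrality can be learned from the other genes, whatever their distribution. Larger effects can be left to the F-test, and in the worst case no method handles them better.

Sections 2 and 3 describe the model and the target regions. Section 4 defines the estimator and gives a finite-sample version of all three parts of Signorovitch's theorem for the Gaussian linear model. Section 5 gives the exact asymptotic minimax regret and the dimension threshold. Related work is reviewed in Section 6 and limitations are discussed in Section 7. All proofs are in the Appendix.

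## 2 The Probabilistic Setting

Each gene yields a vector $Y\in\mathbb R^n$ of independent normal observations with common variance $\sigma^2$. Its mean lies in a known subspace of dimension $d_1<n$, and under the null hypothesis in a smaller subspace of dimension $d_0<d_1$. Put

$$q=d_1-d_0,\qquad \nu=n-d_1,\qquad N=q+\nu,\qquad D=q+\frac{q^2}{\nu}.$$

After an orthogonal change of coordinates, $Y=(B,Z)$ with

$$B\sim N(b,\sigma^2\mathbf I_{d_0}),\qquad Z=\sigma(\mu+\varepsilon),\qquad \varepsilon\sim N(0,\mathbf I_N),$$

where $B$ and $\varepsilon$ are independent given $\theta=(b,\sigma,\mu)$. The effect $\mu$ lies in $\mathbb R^q$, which we identify with the first $q$ coordinates of $\mathbb R^N$.

The indicator $H$ equals 0 when the null hypothesis holds, in which case $\mu=0$. A *model* $\mathcal P$ is any joint distribution of $(H,\theta)$ with this property, together with the induced distribution of $Y$. In particular, effects may depend arbitrarily on the nuisance parameters. Write $p_0=\mathcal P(H=0)$. We observe $y_1,\dots,y_m$ from $m\ge3$ independent realizations $(y_i,\theta_i,h_i)$, whose empirical measure is $\mathbb P_m$.

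The data are equivalent to $(S,U)$, where

$$S=(B,T),\qquad T=\log(\|Z\|/\sqrt N),\qquad U=Z/\|Z\|.$$

Let $P_0$ be the uniform distribution on the unit sphere of $\mathbb R^N$. Given $\theta$ and $S$, the $P_0$-density of $U$ is

$$\psi_\kappa(u)=\frac{e^{\langle\kappa,u\rangle}}{\int e^{\langle\kappa,z\rangle}\,dP_0(z)},\qquad \kappa=\|Z\|\mu/\sigma\in\mathbb R^q. \tag{1}$$

Thus $S$ is null-sufficient. The p-value $p=p(U)$ of the F-test decreases with the length of $U'$, the vector of the first $q$ coordinates of $U$. Let $\beta_a(t)$ be the probability that $p\ge t$ when $\|\mu\|^2=a$. This is the type II error of the level-$t$ F-test at noncentrality $a$.

## 3 Optimal Conservative Rejection Regions

Fix $0\le\xi<1$. The conditional null frequency $\pi_0(s)=\mathcal P(H=0\mid S=s)$ is bounded above by

$$\pi_0^u(s)=\frac{\mathcal P(p>\xi\mid S=s)}{1-\xi},$$

a conditional form of the bound of Storey *et al.* (2004). The rotational average of (1) over $\mathbb R^q$ is nondecreasing in $\|U'\|$, so $\pi_0^u\le1$.

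For a Borel region $\Gamma$ with sections $\Gamma_s=\{u:(s,u)\in\Gamma\}$, define

$$v_\Gamma(y)=P_0(\Gamma_s)\,\frac{\mathbf 1\{p>\xi\}}{1-\xi}.$$

Then

$$\mathcal Pv_\Gamma=\int\pi_0^u(s)P_0(\Gamma_s)\,d\mathcal P(s)\ \ge\ \mathcal P(Y\in\Gamma,H=0). \tag{2}$$

Signorovitch's objective function is

$$Q_\lambda(\Gamma)=\mathcal P\Gamma-\lambda\,\mathcal Pv_\Gamma,\qquad\lambda\ge1.$$

Let $g(s,u)$ be the conditional $P_0$-density of $U$ given $S=s$. Over all Borel sets, $Q_\lambda$ is maximized by $\Gamma_\lambda=\{g>\lambda\pi_0^u\}$. The *regret* of a region is

$$\mathcal R_\lambda(\Gamma)=Q_\lambda(\Gamma_\lambda)-Q_\lambda(\Gamma)=\int_{\Gamma\triangle\Gamma_\lambda}\Big|1-\frac{\lambda\pi_0^u}{g}\Big|\,d\mathcal P. \tag{3}$$

Our bounds involve the following weighted error of the F-test, defined for $0\le w\le1-p_0$:

$$r_\lambda(a,w)=\min_{0\le t\le1}\left[w\beta_a(t)+\Big\{\lambda\Big(1-w+\frac{w\beta_a(\xi)}{1-\xi}\Big)-p_0\Big\}t\right]. \tag{4}$$

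For $\xi=0$ the expression in square brackets is simply $w\beta_a(t)+(\lambda-p_0)t$.

## 4 Conservative Estimation of Optimal Rejection Regions

The estimator depends on an integer $\ell\ge3$. The choice $\ell=\lceil\log m\rceil$ is used for all asymptotic results.

**Step (i): Partition the Null-Sufficient Statistic**

Let $A=\{\|B\|_\infty\le\ell^2,\ |T|\le2\log\ell\}$. Divide the range of each coordinate of $B$ into $2\ell^4$ equal intervals, and the range of $T$ into $\lceil\sqrt N\rceil\ell^6$ equal intervals. Call the resulting cells $A_1,\dots,A_{K-1}$ and let $A_0$ be the complement of $A$. Thus

$$K=1+(2\ell^4)^{d_0}\lceil\sqrt N\rceil\ell^6 .$$

**Step (ii): Choose the Potential Rejection Regions**

Put $M=\lfloor m/(Kq\ell^2\log m)\rfloor$ and $\tau=M/\ell^2$. The class $\mathcal G$ consists of the regions whose section is constant on each cell and has the form

$$\{u:h(u)>\gamma\}\cup\{u:p(u)<t\},\qquad h=\frac1M\sum_{j=1}^M\min(\psi_{\kappa_j},\tau), \tag{5}$$

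with $h=0$ if $M=0$. The parameters may differ between cells. The coordinates of each $\kappa_j$ are multiples of $1/(N\ell)$ in $[-N\ell^4,N\ell^4]$. The thresholds $\gamma\in[0,M]$ and $t\in[0,1]$ are multiples of $1/\ell$.

**Step (iii): Estimate the Regions and Their FDR**

With ties broken by a fixed rule, let

$$\widehat\Gamma_\lambda=\arg\max_{\Gamma\in\mathcal G}\{\mathbb P_m\Gamma-\lambda\mathbb P_mv_\Gamma\},\qquad \widehat{FDR}(\Gamma)=\frac{\mathbb P_mv_\Gamma}{\mathbb P_m\Gamma}.$$

This is the CEO estimator over $\mathcal G$, with Storey's estimate computed within each cell and not truncated at one.

We write $FDR(\Gamma)=\mathcal P(H=0\mid Y\in\Gamma)$, and $rFDR(\Gamma)$ for the realized proportion of true nulls among the $y_i\in\Gamma$. Call $\theta$ *regular* if $\|b\|_\infty\le\ell$ and $1/\ell\le\sigma\le\ell$, and let $\zeta$ be the probability that $\theta$ is not regular. Define

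$$\mathcal I(a)=\frac N2\log\Big(1+\frac aN\Big).$$

A noncentrality $a$ is *admissible* if $a=0$, or if $0<a\le N\ell$, $M\ge1$ and

$$\mathcal I(a)+4\sqrt{\mathcal I(a)\log\ell}+3\log\ell\le\log M. \tag{6}$$

**Theorem 1** *Suppose $m\ge K\ell^2\log m$. For every model, with probability at least $1-6e^{-2m/\ell^2}$, the following hold simultaneously for all $\lambda\ge1$.*

*a. For every admissible $a$, with $w=\mathcal P(H=1,\|\mu\|^2\ge a)$,*

$$\mathcal R_\lambda(\widehat\Gamma_\lambda)\le r_\lambda(a,w)+C\lambda(\zeta+1/\ell),$$

*where $C$ depends only on $d_0$ and $\xi$.*

*b. If $\mathbb P_m\widehat\Gamma_\lambda>0$, then*

$$FDR(\widehat\Gamma_\lambda)\le\widehat{FDR}(\widehat\Gamma_\lambda)+\frac{4}{(1-\xi)\,\ell\,\mathbb P_m\widehat\Gamma_\lambda}.$$

*c. The bound in b also holds for $rFDR(\widehat\Gamma_\lambda)$.*

Since the bounds are simultaneous, $\lambda$ may be chosen from the data. Suppose we reject only when the right side of b is at most $\alpha-6e^{-2m/\ell^2}$. Then the expected proportion of false discoveries is at most $\alpha$.

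The sampling scheme enters the proof only through Hoeffding's inequality. The theorem therefore also holds for fixed parameters $(h_i,\theta_i)$, with $\mathcal P$ built from their empirical distribution.

For a fixed model we obtain the conclusions of Signorovitch's theorem with all Borel sets as competitors. No uniqueness or moment assumption is needed. Distance between regions is measured here by $\mathcal P$ rather than by Lebesgue measure, since the regions may be unbounded.

**Corollary 1** *Fix $n$, $d_0$, $d_1$ and any model with $\mathcal P(\mu\ne0)>0$. Then, almost surely,*

$$\sup_{\lambda\ge1}\mathcal P(\widehat\Gamma_\lambda\triangle\Gamma_\lambda)\to0.$$

*If $\mathcal P\Gamma_{\lambda^*}>0$, then also, almost surely,*

$$\limsup_{m\to\infty}\ \sup_{1\le\lambda\le\lambda^*}\Big[\max\{FDR(\widehat\Gamma_\lambda),rFDR(\widehat\Gamma_\lambda)\}-\widehat{FDR}(\widehat\Gamma_\lambda)\Big]\le0.$$

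## 5 Optimality in Growing Dimension

Throughout this section $d_0$, $\xi$ and $p_0\in(0,1)$ are fixed. The degrees of freedom $q$ and $\nu$ depend on $m$ in any way, subject to $n\le m$. Let $\mathcal M_m$ be the set of all models with null frequency $p_0$ and $\zeta\le1/\ell$. This places no restriction on the effects.

Define

$$L=\log\frac m{\sqrt N},\qquad a_*=N\big(e^{2L/N}-1\big),\qquad \rho_m(\lambda)=\max_{0\le w\le1-p_0}r_\lambda(a_*,w).$$

The critical noncentrality $a_*$ solves $\mathcal I(a_*)=L$. The factor $\sqrt N$ appears because $T$ distinguishes on the order of $\sqrt N$ levels of $\sigma$ in a bounded range, and each level may have its own distribution of effects.

**Theorem 2** *For every fixed $\lambda\ge1$,*

$$\inf_{\widetilde\Gamma}\ \sup_{\mathcal P\in\mathcal M_m}E\,\mathcal R_\lambda(\widetilde\Gamma)=\rho_m(\lambda)+o(1),$$

*where the infimum is over all regions estimated from $y_1,\dots,y_m$. The CEO regions attain this value simultaneously: for every fixed $\lambda^*$,*

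$$\sup_{\mathcal P\in\mathcal M_m}E\sup_{1\le\lambda\le\lambda^*}\big\{\mathcal R_\lambda(\widehat\Gamma_\lambda)-\rho_m(\lambda)\big\}_+\to0.$$

For example, suppose $\nu\to\infty$ and $L/\sqrt D\to\eta\in(0,\infty)$. Then $a_*\sim2L$, and the central limit theorem gives $\beta_{a_*}(t)\to\Phi(z_t-\sqrt2\,\eta)$, where $z_t=\Phi^{-1}(1-t)$. For $\xi=0$ the minimax regret converges to

$$\min_{0\le t\le1}\big\{(1-p_0)\,\Phi(z_t-\sqrt2\,\eta)+(\lambda-p_0)t\big\}.$$

**Theorem 3** *Fix $1<\lambda_*\le\lambda^*<\infty$.*

*a. If $D=o(\log^2m)$, then $\sup_{\mathcal M_m}E\sup_{1\le\lambda\le\lambda^*}\mathcal R_\lambda(\widehat\Gamma_\lambda)\to0$. If also $\nu\ge2$, then*

$$\sup_{\mathcal P\in\mathcal M_m}E\sup_{\lambda_*\le\lambda\le\lambda^*}\mathcal P(\widehat\Gamma_\lambda\triangle\Gamma_\lambda)\to0.$$

*b. If $D$ is not $o(\log^2m)$, then for every fixed $\lambda>1$ and every sequence of estimators, neither $\sup_{\mathcal M_m}E\,\mathcal R_\lambda(\widetilde\Gamma)$ nor $\sup_{\mathcal M_m}E\,\mathcal P(\widetilde\Gamma\triangle\Gamma_\lambda)$ tends to zero.*

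In a one-way layout with at least two arrays per tissue we have $\nu>q$. The condition is then that the number of tissues be $o(\log^2m)$. When $\nu$ is bounded, the condition becomes $q=o(\log m)$.

The failure above the threshold does not depend on the objective $Q_\lambda$ or on the use of a common region for all genes. Define the power of a procedure as its expected number of true rejections divided by $m(1-p_0)$.

**Corollary 2** *Suppose $D/\log^2m\to\infty$ and fix $0<\alpha<p_0$. Consider any multiple testing procedure whose expected number of false rejections is at most $\alpha$ times its expected number of rejections, throughout $\mathcal M_m$. There are models $\mathcal P_m\in\mathcal M_m$ under which its power tends to 0, although some nonrandom regions have power tending to 1 and FDR tending to 0.*

## 6 Connections to Other Testing Procedures

The objective $Q_\lambda$, its empirical maximization and the conditioning on a null-sufficient statistic are due to Signorovitch (2007). In the linear model he also includes the direction of departure from the null in $S$. We omit it from $S$ and let the regions (5) depend on it. Maximizing $Q_\lambda$ is a form of the excess mass method (Polonik 1995).

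Optimal rules for a known two-groups model are studied by Sun and Cai (2007), Heller and Rosset (2021) and Nie and Wu (2023). Lei and Fithian (2018), Ignatiadis and Huber (2021) and Cao *et al.* (2022) adapt p-value thresholds to covariates. BONuS (Yang *et al.* 2021) and AdaDetect (Marandon *et al.* 2024) learn a multivariate statistic with finite-sample FDR control, given a known null distribution or a sample from it. The power guarantees for AdaDetect depend on the approximation error of a class of classifiers or on the quality of a density estimate.

Two recent papers are closest to our setting. Chakraborty *et al.* (2026) compute the limiting power of three learned tests when the dimension is proportional to $m$. Their variance is known and their effects lie along a single direction. Theorem 3 shows that without structural assumptions on the effects, the limit for uniform learning is of order $\log^2m$. Ignatiadis and Roquain (2026) learn a statistic from group orbits, which play the role of $S$. They obtain finite-sample FDR control with unknown variances, and oracle power in a sparse regime under a parametric working model.

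The finite-sample FDR guarantees of these methods do not need the additive margin in Theorem 1b, and we claim no improvement in that respect. Our contribution concerns which regions can be learned. We know of no earlier dimension threshold or exact minimax regret for this problem with unrestricted effects.

Gaussian mixture densities can be estimated at nearly parametric rates in fixed dimension under tail conditions (Saha and Guntuboyina 2020, Kim and Guntuboyina 2022). The squared Hellinger risk involves a factor of the form $(\log m)^q$, so these rates do not reach our threshold.

Several tools in the proofs are classical. Lemma 4 adapts the soft covering argument of Wyner (1975), Han and Verdú (1993) and Cuff (2013). The lower bound uses Shannon's (1959) random spherical codes, together with the averaging over rotations and scales familiar from the Hunt–Stein theory (Lehmann 1986). The scale $\sqrt q$ for chi-square tests is standard (Ingster and Suslina 2003). The passage from regret to set distance uses a margin condition in the sense of Mammen and Tsybakov (1999), which we verify for all models with $\nu\ge2$.

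## 7 Discussion

The results cover the Gaussian linear model with independent genes and the bound $\pi_0^u$ of Section 3. Signorovitch's theorem is stated for general parametric families and general bounds, and we do not extend it in that generality. The asymptotic results also keep $d_0$ and $p_0$ fixed.

The search over $\mathcal G$ is exponential and the constants are not meant for practical sample sizes. It would be useful to know whether a polynomial-time method can reach the threshold of Theorem 3. The threshold is a worst-case statement, so structured effects may be learnable in much higher dimension.

## 8 Appendix

In Lemmas 2 to 4 and the proof of Theorem 1, $C$ denotes constants depending only on $d_0$ and $\xi$. Norms of functions of $u$ are taken with respect to $P_0$.

**Lemma 1** *The function $1-\beta_a(t)$ is concave in $t$ and nondecreasing in $a$ and $t$. Moreover:*

*a. If $\mu$ is uniform on the sphere of radius $\sqrt a$ in $\mathbb R^q$, then $\Pr(U\in W)\le1-\beta_a(P_0(W))$ for every Borel set $W$.*

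*b. $|\beta_a(t)-\beta_{a'}(t)|\le|a-a'|/\sqrt D$.*

*c. $t+\beta_a(t)\ge\frac14\exp(-2a^2/D)$.*

*d. If $a/\sqrt D\to\infty$, then $\min_t\{t+\beta_a(t)\}\to0$.*

**Proof.** Put $x=q/2$ and $y=\nu/2$, so that $x(x+y)/y=D/2$. The variable $V=\|U'\|^2$ is a mixture of the laws $F_j=\mathrm{Beta}(x+j,y)$, with $j$ Poisson of mean $a/2$. The ratio $dF_j/dF_0$ is proportional to $V^j$. This gives the monotonicity and concavity. In a, the $P_0$-density of $U$ is a nondecreasing function of $V$, so the Neyman–Pearson lemma applies.

The ratio $dF_{j+1}/dF_j$ is $V$ divided by its mean under $F_j$. Its variance under $F_j$ is

$$\frac{y}{(x+j)(x+j+y+1)}\le\frac2D.$$

Hence $F_j$ and $F_{j+1}$ are within $(2D)^{-1/2}$ in total variation. Coupling the two Poisson variables so that their mean absolute difference is $|a-a'|/2$ proves b.

For c, the beta moments give

$$\int\Big(\frac{dF_j}{dF_0}\Big)^2dF_0=\prod_{i=0}^{j-1}\Big\{1+\frac{jy}{(x+i)(x+y+j+i)}\Big\}\le e^{2j^2/D}.$$

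By Jensen's inequality, the Kullback–Leibler divergence $KL$ of $F_j$ from $F_0$ is at most $2j^2/D$. The two error probabilities of any test sum to at least $\frac12e^{-KL}$ (Bretagnolle and Huber 1979). Since $j\le a$ with probability at least $1/2$, c follows.

For d, let $e_0=\sqrt D/q=(1/q+1/\nu)^{1/2}\le\sqrt2$. The logarithm of the F-statistic is $O_P(e_0)$ under the null, uniformly in $q$ and $\nu$. At noncentrality $a\to\infty$ it is $\log(1+a/q)+O_P(e_0)$, since $\chi^2_q(a)/(q+a)$ has mean 1 and variance at most $4/(q+a)$. Concavity of the logarithm gives

$$\frac{\log(1+a/q)}{e_0}\ge\frac{\log(1+\sqrt2\,a/\sqrt D)}{\sqrt2}\to\infty.$$

Thresholding at $\frac12\log(1+a/q)$ therefore makes both errors vanish. ∎

For an event $E$ determined by $(H,\theta)$, let $f^E(s,u)$ be the density of the measure $\mathcal P(E,(S,U)\in\cdot)$ with respect to $ds\,dP_0(u)$. Let $\Pi$ denote averaging in $s$ over each cell of $A$. Put $\delta=\zeta+1/\ell$.

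**Lemma 2** *For every such event,*

$$\int_A\int|f^E-\Pi f^E|\,dP_0\,ds\le C\delta.$$

*If $\theta$ is regular and $\|\mu\|^2\le N\ell$, then $\mathcal P(S\in A_0\mid\theta)\le C/\ell$.*

**Proof.** Irregular parameters contribute at most $2\zeta$ to the integral. It suffices to bound it by $C/\ell$ for the density $f_\theta$ at a single regular $\theta$.

If $\|\mu\|^2>N\ell^8$, then $S\in A$ requires $\|\varepsilon\|/\sqrt N\ge\ell^4-\ell^3$. This has probability at most $\ell^{-2}$, so the integral is at most $2\ell^{-2}$.

Suppose instead that $\|\mu\|^2\le N\ell^8$. As a function of $T$, the density is proportional to $e^{NT}\exp(-\|Z/\sigma-\mu\|^2/2)$, where $Z=\sqrt Ne^Tu$. Hence

$$\partial_T\log f_\theta=N-\|\varepsilon\|^2-\langle\mu,\varepsilon\rangle,$$

which has second moment $2N+\|\mu\|^2$. The $L^1$ norm of $\partial_Tf_\theta$ is thus at most $2\sqrt N\ell^4$. That of $\partial_{B_j}f_\theta$ is at most $1/\sigma\le\ell$.

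On a rectangle, the $L^1$ distance of a function from its average is at most the sum, over coordinates, of the side length times the $L^1$ norm of the partial derivative. The side lengths are $\ell^{-2}$ for $B_j$ and at most $2\ell^{-5}/\sqrt N$ for $T$. The integral is therefore at most $(d_0+4)/\ell$.

For the second claim, $\|B\|_\infty>\ell^2$ has probability at most $d_0/(\ell-1)^2$. Also $|T|\le2\log\ell$ whenever $\|\mu+\varepsilon\|^2/N\in[\ell^{-2},\ell^2]$. The upper limit fails with probability at most $(1+\ell)/\ell^2$, by Markov's inequality. The lower limit fails with probability at most $\Pr(\chi_N^2<N/\ell^2)\le\sqrt e/\ell$, by Chernoff's bound. ∎

**Lemma 3** *If $a>0$ is admissible and $\|\mu\|^2\le a$, then $\mathcal P(\psi_\kappa(U)>\tau\mid\theta)\le3/\ell$, with $\kappa$ as in (1).*

**Proof.** Put $x=a/N$. Let $f_1$ and $f_2$ be the densities of $N(\mu,\mathbf I_N)$ and $N(0,(1+x)\mathbf I_N)$, and let $k_1$ and $k_2$ be the corresponding densities of the norm. Since $f_2$ is spherically symmetric,

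$$\psi_\kappa(U)=\frac{f_1}{f_2}(\mu+\varepsilon)\cdot\frac{k_2}{k_1}(\|\mu+\varepsilon\|).$$

The second factor has mean 1, so it exceeds $\ell$ with probability at most $1/\ell$. The logarithm of the first factor is

$$\mathcal I(a)+\frac{\|\mu\|^2-a+2\langle\mu,\varepsilon\rangle+x(N-\|\varepsilon\|^2)}{2(1+x)}.$$

With probability at least $1-2/\ell$, both $\langle\mu,\varepsilon\rangle\le\sqrt{2a\log\ell}$ and $N-\|\varepsilon\|^2\le2\sqrt{N\log\ell}$. The latter is the bound $\Pr(N-\chi^2_N\ge2\sqrt{Nz})\le e^{-z}$ of Laurent and Massart (2000, Lemma 1).

Both $Nx/(1+x)^2$ and $Nx^2/(1+x)^2$ are at most $N\log(1+x)=2\mathcal I(a)$. On this event the fraction is therefore at most $4\sqrt{\mathcal I(a)\log\ell}$. Condition (6) now gives $\log\psi_\kappa(U)\le\log M-2\log\ell=\log\tau$. ∎

For admissible $a$, let $E=\{H=1,\ \theta\text{ regular},\ \|\mu\|^2<a\}$. For $k\ge1$, put $w_k=\mathcal P(E,S\in A_k)$. When $w_k>0$, let $h_k$ be the $P_0$-density of $U$ given $E$ and $S\in A_k$. Cells with $w_k=0$ are omitted from sums involving $h_k$.

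**Lemma 4** *There are functions $\tilde h_k$ of the form allowed in (5) such that $\sum_{k\ge1}w_k\|\tilde h_k-h_k\|_1\le7/\ell$.*

**Proof.** If $a=0$, all $w_k$ vanish. Otherwise fix $k$ with $w_k>0$ and condition on $E$ and $S\in A_k$. By (1), $h_k$ is the conditional mean of $\psi_\kappa$. Let $\bar h_k$ be the conditional mean of $\min(\psi_\kappa,\tau)$. Then $\|h_k-\bar h_k\|_1\le\delta_k$, where $\delta_k$ is the conditional probability that $\psi_\kappa(U)>\tau$.

Draw $\kappa_1,\dots,\kappa_M$ independently from the conditional law of $\kappa$. At each $u$, the average of the $\min(\psi_{\kappa_j},\tau)$ has mean $\bar h_k(u)$ and variance at most $\tau\bar h_k(u)/M$. Its expected $L^1$ distance from $\bar h_k$ is thus at most $\sqrt{\tau/M}=1/\ell$. Choose a realization that achieves this bound.

On the conditioning event, $\|\kappa\|\le\sqrt N\ell^2\cdot\sqrt{N\ell}\cdot\ell\le N\ell^4$. Rounding $\kappa_j$ to the grid moves it by at most $1/\ell$. This changes $\log\psi_{\kappa_j}$ by at most $2/\ell$, and the truncated kernel by at most $e^{2/\ell}-1\le3/\ell$ in $L^1$. Hence $\|\tilde h_k-h_k\|_1\le\delta_k+4/\ell$. Finally, $\sum_kw_k\delta_k\le3/\ell$ by Lemma 3. ∎

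**Proof of Theorem 1.** The assumption on $m$ implies $m\ge\sqrt N\ell^8$. Each coordinate of each $\kappa_j$ therefore has at most $m^4$ possible values, and each pair $(\gamma,t)$ has at most $m^2$. It follows that

$$\log|\mathcal G|\le K(4qM+2)\log m\le6m/\ell^2.$$

Apply Hoeffding's inequality and a union bound to the $[0,1]$-valued functions $\mathbf 1_\Gamma$, $(1-H)\mathbf 1_\Gamma$ and $(1-\xi)v_\Gamma$, for $\Gamma\in\mathcal G$. With probability at least $1-6e^{-2m/\ell^2}$, all their empirical means are within $2/\ell$ of their expectations. We work on this event.

Both $FDR(\Gamma)\,\mathbb P_m\Gamma$ and $rFDR(\Gamma)\,\mathbb P_m\Gamma$ are at most $\mathcal P(Y\in\Gamma,H=0)+2/\ell$. By (2), this is at most $\mathbb P_mv_\Gamma+4/\{(1-\xi)\ell\}$. This proves b and c.

Also $Q_\lambda(\widehat\Gamma_\lambda)\ge\max_{\mathcal G}Q_\lambda-C\lambda/\ell$. It remains to compare $\max_{\mathcal G}Q_\lambda$ with $Q_\lambda(\Gamma_\lambda)$.

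Let $c(s)\ge0$ be the Lebesgue density of the measure $\{\lambda\pi_0^u(s)-\pi_0(s)\}\,d\mathcal P(s)$. For every region,

$$Q_\lambda(\Gamma)=\mathcal P(Y\in\Gamma,H=1)-\int c(s)P_0(\Gamma_s)\,ds. \tag{7}$$

Since $\beta_a(\xi)$ is nonincreasing in $a$, the total mass of $c$ satisfies

$$\bar c=\frac{\lambda\,\mathcal P(p>\xi)}{1-\xi}-p_0\le\lambda\Big\{1-w+\frac{w\beta_a(\xi)}{1-\xi}\Big\}-p_0. \tag{8}$$

If $f$ is the joint density of $(S,U)$, then

$$c(s)=\frac\lambda{1-\xi}\int_{p>\xi}f(s,u)\,dP_0(u)-\int f^{\{H=0\}}(s,u)\,dP_0(u).$$

Lemma 2 therefore gives $\int_A|c-\Pi c|\,ds\le C\lambda\delta$. Put $c_k=\int_{A_k}c\,ds$.

We first bound (7) from above at $\Gamma_\lambda$. Non-null genes outside $E$ have probability at most $w+\zeta$. By Lemma 2, $\mathcal P(E,S\in A_0)\le C/\ell$. On $A$ we may replace $f^E$ and $c$ by their cell averages, at a cost of $C\lambda\delta$. On $A_k$ these averages are $w_kh_k(u)/|A_k|$ and $c_k/|A_k|$. Thus

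$$Q_\lambda(\Gamma_\lambda)\le w+\sum_{k\ge1}\int(w_kh_k-c_k)_+\,dP_0+C\lambda\delta. \tag{9}$$

We now construct a member of $\mathcal G$. Take $W_k=\emptyset$ if $k=0$, if $w_k=0$, or if $c_k/w_k\ge M$. Otherwise take $W_k=\{\tilde h_k>\gamma_k\}$, where $\gamma_k$ is $c_k/w_k$ rounded up to the grid. Since $\tilde h_k\le M$, for every $k\ge1$ with $w_k>0$ we have

$$\int_{W_k}(w_kh_k-c_k)\,dP_0\ge\int(w_kh_k-c_k)_+\,dP_0-2w_k\|\tilde h_k-h_k\|_1-w_k/\ell. \tag{10}$$

For a grid value $t$, let $\Gamma\in\mathcal G$ have section $W_k\cup\{p<t\}$ on $A_k$. The events $E$ and $\{H=1,\|\mu\|^2\ge a\}$ are disjoint, so (7) gives

$$Q_\lambda(\Gamma)\ge\sum_{k\ge1}\int_{W_k}(w_kh_k-c_k)\,dP_0+w\{1-\beta_a(t)\}-\bar c\,t.$$

Combining this with (9), (10) and Lemma 4 yields

$$\mathcal R_\lambda(\Gamma)\le w\beta_a(t)+\bar c\,t+C\lambda\delta.$$

Take $t$ to be the minimizer in (4), rounded up to the grid. Rounding costs at most $\lambda/\ell$, and (8) completes the proof of a. ∎

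**Proof of Corollary 1.** By the Borel–Cantelli lemma, the event in the preceding proof almost surely holds for all large $m$. The value $a=N\ell$ is eventually admissible, and $w$ and $\zeta$ tend to zero. Taking $t=0$ in (4) shows that $r_\lambda(a,w)\le w$. Hence the regret tends to zero uniformly for $\lambda$ in bounded intervals.

By (3), for every $x>0$,

$$\mathcal P(\Gamma\triangle\Gamma_\lambda)\le\mathcal P\big(|1-\lambda\pi_0^u/g|\le x\big)+\mathcal R_\lambda(\Gamma)/x. \tag{11}$$

For almost every $s$, (1) shows that $g(s,\cdot)$, as a function of $u'$, is the Laplace transform of a positive measure. This measure is not concentrated at zero, because $\mathcal P(\mu\neq0)>0$ and every $f_\theta$ is positive. The transform is convex and finite almost everywhere on the unit ball. It is therefore finite, analytic and nonconstant on the open ball, and its level sets are null. Thus $\log(g/\pi_0^u)$ has a continuous distribution function. The first term in (11) tends to zero with $x$, uniformly in $\lambda$. This proves convergence on bounded intervals.

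Next, $\mathbb P_m\widehat\Gamma_\lambda$ is nonincreasing in $\lambda$ (Signorovitch 2007, Proposition 1). Indeed, adding the optimality inequalities at two values of $\lambda$ shows that $\mathbb P_mv_{\widehat\Gamma_\lambda}$ is nonincreasing, and the inequality at the smaller value then gives the claim. Hence, for $\lambda\ge\lambda'$,

$$\mathcal P(\widehat\Gamma_\lambda\triangle\Gamma_\lambda)\le\mathcal P\widehat\Gamma_{\lambda'}+4/\ell+\mathcal P\Gamma_{\lambda'}\to2\mathcal P\Gamma_{\lambda'}.$$

The limit tends to zero as $\lambda'\to\infty$, which proves the first assertion.

The same monotonicity shows that $\inf_{\lambda\le\lambda^*}\mathbb P_m\widehat\Gamma_\lambda\to\mathcal P\Gamma_{\lambda^*}$. The second assertion now follows from Theorem 1b and 1c. ∎

The remaining proofs use the assumptions of Section 5, under which $\frac12\log m\le L\le\log m$. For $c>0$ put $a_c=N(e^{2cL/N}-1)$. Then $\mathcal I(a_c)=cL$, $a_c\ge2cL$, and $a_c/c$ increases with $c$.

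If $D\ge c_0L^2$ for a constant $c_0>0$, then $N\ge q\ge(c_0/2)^{1/2}L$, because $D\le2q^2$. For $0<c\le2$ it follows that

$$a_c\le C_0L,\qquad|a_c-a_*|\le C_0|c-1|L, \tag{12}$$

where $C_0$ depends only on $c_0$. Lemma 1b also gives

$$|r_\lambda(a,w)-r_\lambda(a',w)|\le\Big(1+\frac\lambda{1-\xi}\Big)\frac{|a-a'|}{\sqrt D}. \tag{13}$$

**Proposition 1** *Suppose $D\ge c_0L^2$. Fix $\lambda\ge1$ and $1<c\le2$, put $a=a_c$, and let $w\in[0,1-p_0]$ depend on $m$ in any way. For large $m$ there is a random model $\mathcal P_\Omega\in\mathcal M_m$ such that, uniformly over estimators,*

$$E\,\mathcal R_\lambda(\widetilde\Gamma)\ge r_\lambda(a,w)-o(1),$$

*where the expectation is over both $\Omega$ and the data.*

**Proof.** Put $K_0=\lfloor\sqrt N/\log\ell\rfloor$ and $J=\lceil\ell m/K_0\rceil$. Then $K_0\to\infty$ and $\log J=L+O(\log\ell)$. Let $\Omega=(e_{kj})$, for $k\le K_0$ and $j\le J$, consist of independent uniform unit vectors in $\mathbb R^q$. Let $e$ be a fixed unit vector in $\mathbb R^q$.

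To generate a gene, draw three independent variables:

- a label $G\in\{0,1,2\}$, with probabilities $p_0$, $1-p_0-w$ and $w$;
- a uniform $\Lambda\in(0,1)$, which determines $k=\lceil K_0\Lambda\rceil$;
- a uniform index $j\in\{1,\dots,J\}$.

Set $H=\mathbf 1\{G\ne0\}$. Let $\mu$ equal $0$, $L^{1/4}e$ or $\sqrt a\,e_{kj}$ according as $G$ is 0, 1 or 2. Finally, take

$$\sigma=\frac{\exp(\Lambda)}{(1+\|\mu\|^2/N)^{1/2}},\qquad b\sim N\big(0,(9-\sigma^2)\mathbf I_{d_0}\big).$$

By (12), $\sigma$ is bounded away from zero, and $\sigma<3$. Hence $\zeta\le9d_0/\ell^2$ for large $m$, and $\mathcal P_\Omega\in\mathcal M_m$.

*The statistic $S$ is nearly uninformative about $G$.* The vector $B$ is $N(0,9\mathbf I_{d_0})$ and is independent of $(G,\Lambda,j,\varepsilon)$. Also $T=\Lambda+\Delta$, where

$$\Delta=\frac12\log\frac{\|\mu+\varepsilon\|^2}{N+\|\mu\|^2}=O_P(N^{-1/2})$$

by Chebyshev's inequality. Given $(G,k,j,\varepsilon,B)$, the variable $\Lambda$ is uniform on an interval of length $1/K_0$, while $U$ and $\Delta$ are fixed. Replacing $T$ by $\Lambda$ therefore changes the law of $(S,U)$ given $G$ by at most $E\{\min(1,K_0|\Delta|)\mid G\}=o(1)$ in total variation, uniformly in $\Omega$.

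Denote the modified law by $\mathcal P^\circ_\Omega$ and its objective by $Q^\circ_\lambda$. The integrand $\mathbf 1_\Gamma-\lambda v_\Gamma$ is bounded and does not depend on the model. Thus $\sup_\Gamma|Q_\lambda(\Gamma)-Q_\lambda^\circ(\Gamma)|=o(1)$.

Under $\mathcal P_\Omega^\circ$, the law of $S$ does not depend on $\Omega$, and $S$ is independent of $(G,p)$. Put $t(\Gamma)=\int P_0(\Gamma_s)\,d\mathcal P^\circ_\Omega(s)$. Then

$$Q^\circ_\lambda(\Gamma)=(1-p_0-w)\,\mathcal P_\Omega^\circ(\Gamma\mid G=1)+w\,\mathcal P_\Omega^\circ(\Gamma\mid G=2)-(\lambda u^\circ-p_0)\,t(\Gamma), \tag{14}$$

where

$$u^\circ=\frac{\mathcal P^\circ_\Omega(p>\xi)}{1-\xi}=1-w+\frac{w\beta_a(\xi)}{1-\xi}+o(1).$$

The last equality uses Lemma 1b, since $\sqrt L/\sqrt D\to0$.

*A region based on $\Omega$ is nearly perfect.* For a unit vector $z$ and $a'>0$, define the cap

$$W(z,a')=\big\{u:\langle z,u\rangle\ge\sqrt{a'/N}\,\|u-\langle z,u\rangle z\|\big\}.$$

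The Gaussian tail bound gives

$$P_0(W(z,a'))\le E\exp\Big(-\frac{a'\chi^2_{N-1}}{2N}\Big)=\exp\{-(1-1/N)\,\mathcal I(a')\}.$$

If $\mu=\sqrt{a''}\,z$, the probability of this cap is that of the event

$$\sqrt{a''}+N(0,1)\ge\sqrt{a'/N}\,\chi_{N-1}.$$

Since $N\to\infty$, this probability tends to 1 when $a''\to\infty$ and $a'/a''$ is bounded away from 1 from below.

Fix $1<c'<c$. For $0<T<1$ and $k=\lceil K_0T\rceil$, let $\Gamma^\circ$ have section

$$W(e,\sqrt L/2)\cup\bigcup_{j\le J}W(e_{kj},a_{c'}),$$

and let its other sections be empty. We have $t(\Gamma^\circ)\to0$, because $\mathcal I(\sqrt L/2)\to\infty$ and $\mathcal I(a_{c'})=c'L$. Since $a_{c'}/a\le c'/c$, the probability of $\Gamma^\circ$ tends to 1 given $G=1$ and given $G=2$. Uniformly in $\Omega$, therefore,

$$Q_\lambda(\Gamma_\lambda)\ge1-p_0-o(1). \tag{15}$$

*An estimator cannot use $\Omega$.* Draw a new point from $\mathcal P_\Omega^\circ(\cdot\mid G=2)$. The probability that any observed gene shares its pair $(k,j)$ is at most $m/(K_0J)\le1/\ell$.

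Condition on the new $(S,j)$ and on the pairs of the observed genes. If no pair is shared, $e_{kj}$ is uniform and independent of the observed data, and hence of $\widetilde\Gamma$. Put $\bar t=E\,t(\widetilde\Gamma)$. Lemma 1a and Jensen's inequality give

$$E\,\mathcal P^\circ_\Omega(\widetilde\Gamma\mid G=2)\le1-\beta_a(\bar t)+1/\ell. \tag{16}$$

Substituting in (14),

$$E\,Q_\lambda(\widetilde\Gamma)\le1-p_0-w\beta_a(\bar t)-(\lambda u^\circ-p_0)\bar t+o(1)\le1-p_0-r_\lambda(a,w)+o(1).$$

Together with (15), this proves the proposition. ∎

**Proof of Theorem 2.** By passing to subsequences, we may assume that $D/L^2$ converges in $[0,\infty]$. Since $n\le m$, Theorem 1 applies for large $m$. Its exceptional event is negligible because the regret is at most $1+\lambda$.

If $D=O(L^2)$, then $q=O(L^2)$ and $\log M=L-O(\log\ell)$. For each fixed $c<1$, the value $\min(a_c,N\ell)$ is then eventually admissible.

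*Case 1: $D/L^2\to0$.* Take $a=\min(a_{1/2},N\ell)$. Since $a_{1/2}\ge L$ and $D\le N^2$, we have $a/\sqrt D\to\infty$. By Lemma 1d, uniformly in $w$ and $\lambda\le\lambda^*$,

$$r_\lambda(a,w)\le\lambda^*\min_t\{t+\beta_a(t)\}\to0.$$

The same holds at $a_*$. Thus $\rho_m$ and the regret of the CEO regions both tend to zero, and both assertions follow.

*Case 2: $D/L^2$ has a finite positive limit.* For fixed $c<1$, (12) shows that $a_c\le N\ell$ eventually, so $a_c$ is admissible. By Theorem 1a, (12) and (13), the regret is at most $\rho_m(\lambda)+C_1(1-c)+o(1)$, uniformly in $\lambda\le\lambda^*$. Here $C_1$ does not depend on $c$. Letting $c\uparrow1$ gives the upper bound.

*Case 3: $D/L^2\to\infty$.* Use the admissible value $a=0$. By (12) and (13), $r_\lambda(0,w)=r_\lambda(a_*,w)+o(1)$ uniformly in $w$ and $\lambda\le\lambda^*$. This gives the upper bound.

For the lower bound in Cases 2 and 3, apply Proposition 1 with $w$ attaining $\rho_m(\lambda)$. By (12) and (13), the minimax regret is at least $\rho_m(\lambda)-C_1(c-1)-o(1)$. Let $c\downarrow1$. ∎

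**Proof of Theorem 3.** The first assertion in a is Case 1 above. For the second, we bound the first term of (11) uniformly over models and dimensions.

Fix $s$ and let $F(z)=P_0\{g(s,\cdot)\le z\pi_0^u(s)\}$. Under $P_0$, the density of $U'$ is proportional to $(1-\|u'\|^2)^{(\nu-2)/2}$ on the unit ball. It is log-concave when $\nu\ge2$. The function $g(s,\cdot)$ is convex in $u'$. Since marginals of log-concave functions are log-concave (Prékopa 1973), $F$ is log-concave.

By definition, $\int_{p>\xi}g\,dP_0=(1-\xi)\pi_0^u(s)$. Markov's inequality then gives

$$F(z)\ge(1-\xi)(1-1/z),\qquad z>1.$$

Fix $1<z_0<z_1<\lambda_*$. The function $\log F$ is concave, nondecreasing and nonpositive. On $[z_1,\infty)$ its slope is therefore at most

$$C_2=\frac{-\log\{(1-\xi)(1-1/z_0)\}}{z_1-z_0}.$$

Hence $F$ is $C_2$-Lipschitz there.

Let $\lambda\in[\lambda_*,\lambda^*]$, and let $x\le1/2$ satisfy $\lambda_*/(1+x)>z_1$. The event $|1-\lambda\pi_0^u/g|\le x$ places $g/\pi_0^u$ in a subinterval of $(z_1,2\lambda]$ of length at most $3\lambda x$. On this event $g\le2\lambda$, so its probability under $\mathcal P$ is at most $6C_2\lambda^2x$. Substitute this in (11), let $m\to\infty$, and then let $x\to0$. This proves a.

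For b, pass to a subsequence on which $D\ge c_0L^2$. Apply Proposition 1 with $c=2$ and $w=1-p_0$. By Lemma 1c and (12),

$$r_\lambda(a_2,1-p_0)\ge\tfrac14\min\{1-p_0,(\lambda-1)p_0\}\exp(-2C_0^2/c_0)>0.$$

Thus the expected regret under $\mathcal P_\Omega$ is bounded away from zero.

To transfer this to set distance, let $\bar{\mathcal P}$ be the product of the law of $S$ under $\mathcal P_\Omega$ with $P_0$. The proof of Proposition 1 shows that $\bar{\mathcal P}$ is within $o(1)$ of $\mathcal P_\Omega(\cdot\mid H=0)$ in total variation. By (3), uniformly in $\Gamma$ and $\Omega$,

$$\mathcal R_\lambda(\Gamma)\le\mathcal P_\Omega(\Gamma\triangle\Gamma_\lambda)+\lambda\bar{\mathcal P}(\Gamma\triangle\Gamma_\lambda)\le(1+\lambda/p_0)\,\mathcal P_\Omega(\Gamma\triangle\Gamma_\lambda)+o(1).$$

The expected set distance is therefore also bounded away from zero. ∎

**Proof of Corollary 2.** Use the models of Proposition 1 with $c=2$ and $w=1-p_0$. The regions $\Gamma^\circ$ have power tending to 1 and FDR tending to 0, uniformly in $\Omega$.

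Given the other $m-1$ genes and any randomization, the decision for gene $i$ defines a region for $y_i$. The bound (16) applies to this region. Let $\bar x$ and $\bar y$ be the probabilities of rejecting a null and a non-null gene, averaged over $i$ and $\Omega$. Lemma 1b gives $1-\beta_a(t)\le t+a/\sqrt D$, and $a/\sqrt D\to0$. Hence $\bar y\le\bar x+o(1)$.

The error constraint gives $p_0(1-\alpha)\bar x\le\alpha(1-p_0)\bar y$. Since $\alpha<p_0$, we have $\alpha(1-p_0)<p_0(1-\alpha)$, and the two inequalities force $\bar y\to0$. For each $m$, choose an $\Omega$ at which the power is at most its average $\bar y$. ∎

## References

Bretagnolle, J. and Huber, C. (1979). Estimation des densités: risque minimax, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 47, 119–137.

Cao, H., Chen, J. and Zhang, X. (2022). Optimal False Discovery Rate Control for Large Scale Multiple Testing with Auxiliary Information, *Annals of Statistics*, 50, 807–857.

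Chakraborty, A., Lee, J. and Katsevich, E. (2026). Power of Masking Methods for Adaptive Testing in a Multivariate Normal Means Problem, arXiv:2601.07764.

Cuff, P. (2013). Distributed Channel Synthesis, *IEEE Transactions on Information Theory*, 59, 7071–7096.

Han, T.S. and Verdú, S. (1993). Approximation Theory of Output Statistics, *IEEE Transactions on Information Theory*, 39, 752–772.

Heller, R. and Rosset, S. (2021). Optimal Control of False Discovery Criteria in the Two-Group Model, *Journal of the Royal Statistical Society, Series B*, 83, 133–155.

Ignatiadis, N. and Huber, W. (2021). Covariate Powered Cross-Weighted Multiple Testing, *Journal of the Royal Statistical Society, Series B*, 83, 720–751.

Ignatiadis, N. and Roquain, E. (2026). Empirical Bayes Prepivoting under Group Invariance: False Discovery Rate Control and Moderated t-Tests, arXiv:2609.26764.

Ingster, Y.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, New York.

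Kim, A.K.H. and Guntuboyina, A. (2022). Minimax Bounds for Estimating Multivariate Gaussian Location Mixtures, *Electronic Journal of Statistics*, 16, 1461–1484.

Laurent, B. and Massart, P. (2000). Adaptive Estimation of a Quadratic Functional by Model Selection, *Annals of Statistics*, 28, 1302–1338.

Lehmann, E.L. (1986). *Testing Statistical Hypotheses*, Second Edition, Wiley, New York.

Lei, L. and Fithian, W. (2018). AdaPT: An Interactive Procedure for Multiple Testing with Side Information, *Journal of the Royal Statistical Society, Series B*, 80, 649–679.

Mammen, E. and Tsybakov, A.B. (1999). Smooth Discrimination Analysis, *Annals of Statistics*, 27, 1808–1829.

Marandon, A., Lei, L., Mary, D. and Roquain, E. (2024). Adaptive Novelty Detection with False Discovery Rate Guarantee, *Annals of Statistics*, 52, 157–183.

Nie, Y. and Wu, Y. (2023). Large-Scale Multiple Testing: Fundamental Limits of False Discovery Rate Control and Compound Oracle, arXiv:2302.06809.

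Polonik, W. (1995). Measuring Mass Concentrations and Estimating Density Contour Clusters: An Excess Mass Approach, *Annals of Statistics*, 23, 855–881.

Prékopa, A. (1973). On Logarithmic Concave Measures and Functions, *Acta Scientiarum Mathematicarum*, 34, 335–343.

Saha, S. and Guntuboyina, A. (2020). On the Nonparametric Maximum Likelihood Estimator for Gaussian Location Mixture Densities with Application to Gaussian Denoising, *Annals of Statistics*, 48, 738–762.

Shannon, C.E. (1959). Probability of Error for Optimal Codes in a Gaussian Channel, *Bell System Technical Journal*, 38, 611–656.

Signorovitch, J.E. (2007). Conservative Estimation of Optimal Multiple Testing Procedures, Harvard University Biostatistics Working Paper Series, Working Paper 63.

Storey, J.D., Taylor, J.E. and Siegmund, D. (2004). Strong Control, Conservative Point Estimation and Simultaneous Conservative Consistency of False Discovery Rates: A Unified Approach, *Journal of the Royal Statistical Society, Series B*, 66, 187–205.

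Sun, W. and Cai, T.T. (2007). Oracle and Adaptive Compound Decision Rules for False Discovery Rate Control, *Journal of the American Statistical Association*, 102, 901–912.

Wyner, A.D. (1975). The Common Information of Two Dependent Random Variables, *IEEE Transactions on Information Theory*, 21, 163–179.

Yang, C.-Y., Lei, L., Ho, N. and Fithian, W. (2021). BONuS: Multiple Multivariate Testing with a Data-Adaptive Test Statistic, arXiv:2106.15743.
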